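# Adaptive Code Design for Radar STAP: A Square-Root Counterpart of the Reed–Mallett–Brennan Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the cost of learning both the transmit code and the receive filter of a radar from $K$ training snapshots. The radar has $M$ channels and $N$ pulses, and the disturbance is complex Gaussian, independent of the code, with an arbitrary unknown covariance. Let $K>MN$ and $k=K-MN+N$. Under an energy constraint, the sample-matrix design retains on average at least the fraction $(k/K)(1-\sqrt{N/k})$ of the optimum signal-to-interference-plus-noise ratio (SINR), in every dimension. For large $N$, with $N/k$ bounded away from one, the same law holds under any $o(N/\log k)$ quadratic constraints fixed before training, provided the semidefinite relaxation is tight. A converse shows that the law is asymptotically minimax among all design rules, both under the energy constraint and under every similarity constraint of positive radius. For fixed $M$ and large $N$, the classical 3 dB requirement $K=2MN$ thus becomes $K=2MN+2N\sqrt M$. Tightness matters: for $M=1$, about $4N$ snapshots suffice with any three constraints, whereas with four the global optimum of the sample problem can require about $9N$.

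**Index Terms**—Hidden convexity, minimax optimality, semidefinite relaxation, SINR loss, space-time adaptive processing (STAP), waveform design, Wishart matrices.

## I. INTRODUCTION

A radar that knows its disturbance covariance can place its transmitted energy where the disturbance is weak. This principle was combined with a similarity constraint in [2] and with a Doppler accuracy constraint in [3]. De Maio, De Nicola, Huang, Palomar, Zhang, and Farina [1] carried it to STAP. Their quadratic program has four constraints, and a semidefinite program (SDP) solves it except in one rank-two case. An exact tightness test was later given in [4]. In operation the covariance is unknown, and the first research problem posed in [1] is to estimate it jointly with the code.

When only the filter is adapted, the cost of estimation is given by the law of Reed, Mallett, and Brennan (RMB) [5]. The mean fraction of the optimum SINR retained is $(K-MN+2)/(K+1)$, whatever the covariance. Fundamental limits for the receive-only problem are studied in [6]. The RMB argument needs a steering vector that is independent of the training data. An optimized code violates this, since it seeks out the directions in which the disturbance happens to be underestimated. The loss then depends on the unknown covariance. For a related model, it was evaluated by simulation in [7].

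Random matrix theory describes sample eigenvectors asymptotically for a given population spectrum [8] and identifies the threshold at which a weak eigenvalue emerges from the noise [9]. Finite-sample bounds on the excess risk of principal components are also available [10]. To our knowledge, no sharp guarantee valid for every covariance was known for the joint design, even under the energy constraint alone.

In this paper, we establish such a guarantee.

1. Under the energy constraint, we prove a finite-sample bound with no unspecified constants (Theorem I).
2. We extend it, with a lower-order error, to quadratic constraints fixed before training whose relaxation is tight (Theorem II).
3. For large $N$, we prove that no rule does better in the worst case under any similarity constraint of positive radius (Theorem III).
4. We find the exact asymptotic worst-case loss of the sample-matrix design over arbitrary code sets. It is strictly larger, and four constraints already approach it (Theorem IV).

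Hidden convexity therefore has a statistical consequence: it limits how much an optimized code can overfit the training data.

The main new step is a one-snapshot identity whose logarithm can be averaged exactly. We combine it with the eigenvalue transition law of complex Wishart matrices [11], [12]. The converse uses the second-moment approach to spiked models [13]–[15].

Section II gives the model. Section III states the law and its converse. Section IV derives training requirements and treats problems without hidden convexity. Section V concludes, and the proofs are in the Appendix.

### A. Notation

The conjugate transpose is $(\cdot)^\dagger$, and $\|\cdot\|$ is the Euclidean or spectral norm. The law of $\sum_{i=1}^k\mathbf y_i\mathbf y_i^\dagger$, for independent $\mathbf y_i\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ in $\mathbb C^N$, is $\mathcal W_N(k,\boldsymbol\Sigma)$. Logarithms are natural, and $\psi$ is the digamma function. For an increasing vector $\lambda$, we write $V(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$.

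## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1], with $N\ge2$. A code $\mathbf c\in\mathbb C^N$ produces the steering vector

$$(\mathbf c\odot\mathbf p_t)\otimes\mathbf p_s=\mathbf H\mathbf c\in\mathbb C^n,\qquad n=MN,$$

where $\mathbf p_t$ and $\mathbf p_s$ are the temporal and spatial steering vectors. We only need that $\mathbf H$ is known and has full column rank. The disturbance covariance $\boldsymbol\Sigma\succ\mathbf 0$ is unstructured and does not depend on the code. For a unit-amplitude target, a filter $\mathbf w$ gives

$$\mathrm{SINR}(\mathbf c,\mathbf w)=\frac{|\mathbf w^\dagger\mathbf H\mathbf c|^2}{\mathbf w^\dagger\boldsymbol\Sigma\mathbf w}\le\mathbf c^\dagger\mathbf R\mathbf c,\qquad \mathbf R=\mathbf H^\dagger\boldsymbol\Sigma^{-1}\mathbf H,$$

with equality at $\mathbf w=\boldsymbol\Sigma^{-1}\mathbf H\mathbf c$.

We observe independent snapshots $\mathbf r_1,\dots,\mathbf r_K\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$, with $K>n$. A *design rule* maps them to a filter $\hat{\mathbf w}$ and to a code $\hat{\mathbf c}$ in a compact set $\mathcal C$ of unit vectors. Its *efficiency* is

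$$\rho=\frac{\mathrm{SINR}(\hat{\mathbf c},\hat{\mathbf w})}{\max_{\mathbf c\in\mathcal C}\mathbf c^\dagger\mathbf R\mathbf c}.$$

Throughout, we write

$$k=K-n+N,\qquad x=\sqrt{N/k}.$$

The *sample-matrix design* forms

$$\mathbf S=\sum_{i=1}^K\mathbf r_i\mathbf r_i^\dagger,\qquad\hat{\mathbf R}=\mathbf H^\dagger\mathbf S^{-1}\mathbf H,$$

maximizes $\mathbf c^\dagger\hat{\mathbf R}\mathbf c$ over $\mathcal C$, and sets $\hat{\mathbf w}=\mathbf S^{-1}\mathbf H\hat{\mathbf c}$. Ties are broken by a measurable function of $\hat{\mathbf R}$. Standard Wishart calculations [5], [16] isolate the part of the loss that is of RMB type.

*Lemma I:* We have $\hat{\mathbf R}=\mathbf R^{1/2}\mathbf W^{-1}\mathbf R^{1/2}$ with $\mathbf W\sim\mathcal W_N(k,\mathbf I)$. If $\hat{\mathbf c}\ne\mathbf 0$ is a function of $\hat{\mathbf R}$ and $\hat{\mathbf w}=\mathbf S^{-1}\mathbf H\hat{\mathbf c}$, then

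$$\mathrm{SINR}(\hat{\mathbf c},\hat{\mathbf w})=\beta\,\frac{(\hat{\mathbf c}^\dagger\hat{\mathbf R}\hat{\mathbf c})^2}{\hat{\mathbf c}^\dagger\hat{\mathbf R}\mathbf R^{-1}\hat{\mathbf R}\hat{\mathbf c}},\tag{1}$$

where $\beta\sim\mathrm{Beta}(k+1,n-N)$ is independent of $\mathbf W$. If $n=N$, then $\beta=1$.

*Proof:* See Appendix A.

The code sets of main interest are the feasible sets of

$$\mathrm{QP}\quad\begin{cases}\text{maximize}&\mathbf c^\dagger\hat{\mathbf R}\mathbf c\\ \text{subject to}&\mathbf c^\dagger\mathbf A_i\mathbf c\ \trianglelefteq_i\ b_i,\quad i=1,\dots,m.\end{cases}$$

Each $\trianglelefteq_i$ is either $\le$ or $=$, and the first constraint is $\mathbf c^\dagger\mathbf c=1$. The Hermitian matrices $\mathbf A_i$ and the numbers $b_i$ are fixed before training. Constraints estimated from the same snapshots are treated in Section IV-C.

For example, up to an irrelevant phase, the similarity constraint $\|\mathbf c-\mathbf c_0\|^2\le\epsilon_0$ around a unit code $\mathbf c_0$, with $0<\epsilon_0\le2$, gives

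$$\mathcal C_\delta=\{\mathbf c:\|\mathbf c\|=1,\ |\mathbf c_0^\dagger\mathbf c|^2\ge\delta\},\qquad\delta=(1-\epsilon_0/2)^2\in[0,1).$$

The best guarantee that any rule can offer on this set is

$$\rho^\star(\delta)=\sup_{\text{rules}}\ \inf_{\boldsymbol\Sigma\succ\mathbf 0}E[\rho].$$

## III. SOLUTION TO THE ADAPTIVE DESIGN PROBLEM

### A. The Energy Constraint

We need two lemmas. The first bounds the effect of one additional snapshot on the smallest sample eigenvalue.

*Lemma II:* Let $\mathbf Z\sim\mathcal W_N(k,\mathbf R^{-1})$ and $\mathbf y\sim\mathcal{CN}(\mathbf 0,\mathbf R^{-1})$ be independent. Then

$$\lambda_{\max}(\mathbf R)\,\big[\lambda_{\min}(\mathbf Z+\mathbf y\mathbf y^\dagger)-\lambda_{\min}(\mathbf Z)\big]$$

is stochastically dominated by an exponential variable of mean one.

*Proof:* See Appendix B.

*Lemma III:* If $\mathbf W\sim\mathcal W_N(k,\mathbf I)$ and $k>N$, then

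$$E[1/\lambda_{\min}(\mathbf W)]\le(\sqrt{k-1}-\sqrt{N-1})^{-2}.$$

*Proof:* See Appendix C.

**Theorem I:** Let $\mathcal C$ be the unit sphere. For every $\boldsymbol\Sigma\succ\mathbf 0$ and every $K>n$, the sample-matrix design satisfies

$$E[\rho]\ \ge\ e^{E[\log\rho]}\ \ge\ \frac kK\left(1-\sqrt{\frac Nk}\right).\tag{2}$$

*Proof:* See Appendix D.

The second inequality bounds the mean loss in decibels. For $M=1$, the theorem is a statement about minor component analysis. If $\mathbf v$ is the unit bottom eigenvector of a complex Gaussian sample covariance matrix, then

$$E\!\left[\frac{\lambda_{\min}(\boldsymbol\Sigma)}{\mathbf v^\dagger\boldsymbol\Sigma\mathbf v}\right]\ge1-\sqrt{N/K}.$$

No eigenvalue gap or condition number enters.

### B. Quadratic Constraints

The relaxation of QP and its dual are

$$\mathrm{SDP}\ \begin{cases}\text{maximize}&\mathrm{tr}(\hat{\mathbf R}\mathbf C)\\ \text{subject to}&\mathrm{tr}(\mathbf A_i\mathbf C)\trianglelefteq_i b_i\\&\mathbf C\succeq\mathbf 0\end{cases}\qquad \mathrm{SDPD}\ \begin{cases}\text{minimize}&\sum_iy_ib_i\\ \text{subject to}&\mathbf B(y):=\sum_iy_i\mathbf A_i\succeq\hat{\mathbf R}\\&y_i\ge0\text{ for each inequality.}\end{cases}$$

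We assume that QP is feasible and that SDP is strictly feasible, as is the case for $\mathcal C_\delta$. Then SDP and SDPD attain a common value $\hat v>0$.

**Proposition I** ([17], [18]): Under these assumptions, if $m\le3$, then SDP has a rank-one optimal solution, which can be constructed in polynomial time from any optimal solution.

---

**Algorithm 1: Adaptive STAP Coding**

1. Form $\mathbf S$ and $\hat{\mathbf R}$.
2. Find an optimal solution $\hat{\mathbf C}$ of SDP, of rank one when possible.
3. Select a unit vector $\hat{\mathbf c}$ in the range of $\hat{\mathbf C}$.
4. Output $\hat{\mathbf c}$, $\hat{\mathbf w}=\mathbf S^{-1}\mathbf H\hat{\mathbf c}$, and $\theta=\hat{\mathbf c}^\dagger\hat{\mathbf R}\hat{\mathbf c}/\hat v$.

---

Steps 2 and 3 use the data only through $\hat{\mathbf R}$. If $\hat{\mathbf C}$ has rank one, then $\hat{\mathbf c}$ solves QP and $\theta=1$. For four constraints of the form in [1], the deterministic decomposition given there supplies a feasible code in the range of $\hat{\mathbf C}$ even in the exceptional rank-two case. The computable ratio $\theta$ then accounts for the gap.

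**Theorem II:** Fix $x_0<1$. Suppose that

$$x\le x_0,\qquad\varepsilon:=\left(\frac{m\log k}{N}\right)^{1/4}\le1.$$

There is a constant $C$, depending only on $x_0$, such that the following holds for every $\boldsymbol\Sigma$ and all constraints as above. On an event determined by $\mathbf W$, of probability at least $1-C/k$, Algorithm 1 satisfies

$$\rho\ge\beta\,\theta\,\big[1-(1+C\varepsilon)x\big].\tag{3}$$

If $\theta=1$ almost surely, and in particular if $m\le3$, then

$$E[\rho]\ge\frac{k+1}{K+1}\big[1-(1+C\varepsilon)x\big].\tag{4}$$

*Proof:* See Appendix E.

The dual solution defines an ellipsoid that contains $\mathcal C$. When the relaxation is tight, $\hat{\mathbf c}$ solves the sample problem over the whole ellipsoid, and a change of coordinates turns this into an energy constraint. The ellipsoid depends on the data, but only through $m$ multipliers, and the proof makes Theorem I uniform over them.

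### C. Optimality Among All Rules

**Theorem III:** For every $N\ge6$, $K>n$, and $\delta\in[0,1)$,

$$\rho^\star(\delta)\le\frac{k+1}{K+1}\Big[1-\big(1-3N^{-1/4}\big)x\Big].\tag{5}$$

*Proof:* See Appendix F.

Combining (5) with (4) for $m=2$ gives the minimax value.

*Corollary I:* Let $N\to\infty$, with $x\le x_0<1$ and $\log k=o(N)$. Uniformly in $\delta\in[0,1)$,

$$\rho^\star(\delta)=\frac{k+1}{K+1}\left[1-(1+o(1))\sqrt{\frac Nk}\right],$$

and Algorithm 1 attains this expression.

## IV. PERFORMANCE ANALYSIS

### A. Training Requirements

The right side of (2) is at least $1/2$ exactly when $(\sqrt k-\sqrt N)^2\ge MN$, that is, when

$$K\ge2MN+2N\sqrt M.\tag{6}$$

Under the energy constraint, (6) guarantees a mean loss of at most $10\log_{10}2$ dB in every dimension. For fixed $M$ and large $N$, Theorems II and III show that (6) is necessary and sufficient for $\rho^\star(\delta)\ge1/2$, up to a factor $1+o(1)$.

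Table I evaluates (2) for the dimensions used in [1]. Its last column is a guarantee only, since $N=32$ is too small for (5) to establish sharpness.

**TABLE I.** Loss in mean efficiency for $M=11$ and $N=32$

| $K$ | Fixed code (RMB) | Adaptive code, energy constraint |
|---|---|---|
| 704 | 2.99 dB | at most 4.12 dB |
| 917 | 2.09 dB | at most 3.01 dB |
| 3520 | 0.46 dB | at most 0.88 dB |

The difference grows when small losses are required. For $M=1$ and large $N$, an efficiency of $0.9$ takes about $10N$ snapshots with a fixed code. With an adaptive code it takes about $100N$ in the worst case.

Shrinking the similarity region does not improve this worst case. The least favorable disturbance jams $\mathbf c_0$ strongly, so that nearly all the attainable SINR comes from the free part of the code.

### B. The Price of Losing Hidden Convexity

We now consider the global optimum of the sample problem over an arbitrary code set.

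**Theorem IV:** Let $N\to\infty$ with $x\to\bar x\in(0,1)$ and $k/K\to b\in(0,1]$. Put

$$g=\frac{1-\bar x}{1+\bar x}.$$

For every $\eta>0$, the following statements hold for the sample-matrix design.

1. For all sequences of code sets and covariances, $P(\rho\ge bg-\eta)\to1$.
2. There are strictly feasible instances with four constraints for which $P(\rho\le bg+\eta)\to1$. The constraints are the energy constraint, a similarity constraint, and lower bounds on two fixed positive definite forms.
3. The conclusion of 2) also holds for instances with $2N-1$ quadratic constraints whose relaxation is always tight.

*Proof:* See Appendix G.

Part 2) shows that tightness cannot be omitted from (4). Part 3) shows that the restriction on $m$ is necessary up to its logarithmic factor. Table II summarizes the case $M=1$.

**TABLE II.** Asymptotic worst case of the sample-matrix design for $M=1$, with $x=\sqrt{N/K}$

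| Code set | Efficiency | Snapshots for 3 dB |
|---|---|---|
| One fixed code [5] | $1-x^2$ | $2N$ |
| At most three quadratic constraints | $1-x$ | $4N$ |
| Four quadratic constraints, or an arbitrary set | $(1-x)/(1+x)$ | $9N$ |

### C. Estimated Doppler Constraints

The accuracy constraints of [1] have the form $\mathbf c^\dagger\mathbf R_l\mathbf c\ge\delta_l$, where $\mathbf R_l=\mathbf H_l^\dagger\boldsymbol\Sigma^{-1}\mathbf H_l$ and $l\in\{t,s\}$. If these matrices are computed from a nominal covariance or from an independent data set, Theorem II applies to the resulting code set. If they are estimated from the training snapshots themselves, we obtain only the following weaker guarantee.

Let $N'=\operatorname{rank}[\mathbf H,\mathbf H_t,\mathbf H_s]$, which is at most $2N$ in the model of [1], and let $k'=K-n+N'$. Assume that the known-covariance problem is feasible. In the sample problem, impose

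$$\mathbf c^\dagger\mathbf H_l^\dagger\mathbf S^{-1}\mathbf H_l\mathbf c\ge\frac{(1-k'^{-1/4})\,\delta_l}{K-n}.$$

Suppose that $(N',k')$ satisfy the limits in Theorem IV, and define $b$ and $g$ from them. With probability tending to one, the sample problem is feasible and its global optimum satisfies

$$\rho\ge bg-\eta,\qquad\hat{\mathbf c}^\dagger\mathbf R_l\hat{\mathbf c}\ge(g-\eta)\delta_l.\tag{7}$$

Here $\rho$ is measured against the known-covariance optimum. The proof is in Appendix G.

## V. CONCLUSION

We have obtained a counterpart of the RMB law for a radar that learns its code together with its filter. Under energy and similarity constraints, and for large $N$, the minimax efficiency is $(k/K)(1-\sqrt{N/k})$ to first order. The sample-matrix SDP design attains it, and under the energy constraint the lower bound holds in every dimension. The guarantee extends to any three quadratic constraints, but it can fail for the global sample optimum with four, the point at which the relaxation can first have a gap.

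Theorem IV concerns the sample-matrix design. Whether another rule recovers the square-root law for every four-constraint problem remains open. So do the sharp loss with estimated Doppler constraints and the case of code-dependent clutter.

## APPENDIX

### A. Proof of Lemma I

After an invertible change of receive coordinates, $\boldsymbol\Sigma=\mathbf I$ and $\mathbf H=[\mathbf R^{1/2};\mathbf 0]$. Partition $\mathbf S$ accordingly and put

$$\mathbf W=\mathbf S_{11}-\mathbf S_{12}\mathbf S_{22}^{-1}\mathbf S_{21}.$$

By the partition theorem for complex Wishart matrices [16], $\mathbf W\sim\mathcal W_N(k,\mathbf I)$ is independent of $(\mathbf S_{21},\mathbf S_{22})$. Given $\mathbf S_{22}$, the columns of $\mathbf S_{21}$ are independent $\mathcal{CN}(\mathbf 0,\mathbf S_{22})$ vectors.

Block inversion gives the stated form of $\hat{\mathbf R}$, and also

$$\hat{\mathbf w}=[\mathbf u;\,-\mathbf S_{22}^{-1}\mathbf S_{21}\mathbf u],\qquad\mathbf u=\mathbf R^{-1/2}\hat{\mathbf R}\hat{\mathbf c}.$$

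This proves (1) with

$$\beta^{-1}=1+\|\mathbf S_{22}^{-1}\mathbf S_{21}\mathbf u\|^2/\|\mathbf u\|^2.$$

Given $\mathbf W$, the last term has the law of $\mathbf g^\dagger\mathbf S_{22}^{-1}\mathbf g$, where $\mathbf g$ is an independent standard complex Gaussian vector. This is a ratio of independent gamma variables of shapes $n-N$ and $k+1$. The law of $\beta$ and its independence follow. In particular,

$$E[\beta]=\frac{k+1}{K+1},\qquad E[\log\beta]=-\sum_{i=k+1}^K\frac1i\ge\log\frac kK.\tag{8}$$

∎

### B. Proof of Lemma II

By continuity, we may assume that $\mathbf R$ has distinct eigenvalues $t_1>\dots>t_N$. Let $\lambda$ and $\mu$ be the increasing eigenvalue vectors of $\mathbf Z$ and $\mathbf Z+\mathbf y\mathbf y^\dagger$.

We first recall the transition law of [11], [12], with its derivation. The density of $(\mathbf Z,\mathbf y)$ is proportional to

$$\det(\mathbf Z)^{k-N}\exp\{-\mathrm{tr}[\mathbf R(\mathbf Z+\mathbf y\mathbf y^\dagger)]\}.$$

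The pair $(\lambda,\mu)$ is invariant under simultaneous unitary rotation of $\mathbf Z$ and $\mathbf y$. We may therefore average the exponential over the unitary group. By the Harish-Chandra–Itzykson–Zuber formula [19], this average is a constant multiple of $|\det[e^{-t_i\mu_j}]|/V(\mu)$.

In an eigenbasis of $\mathbf Z$, Lebesgue measure on $\mathbf y$ induces a multiple of Lebesgue measure on the variables

$$|y_j|^2=-\frac{\prod_i(\lambda_j-\mu_i)}{\prod_{i\ne j}(\lambda_j-\lambda_i)}.$$

By the Cauchy determinant formula, their Jacobian with respect to $\mu$ is $V(\mu)/V(\lambda)$. Thus, given $\lambda$, the density of $\mu$ is proportional to

$$|\det[e^{-t_i\mu_j}]|\quad\text{on}\quad\lambda_1<\mu_1<\lambda_2<\dots<\lambda_N<\mu_N.$$

Now fix $\mu_2,\dots,\mu_N$ as well, and set

$$f(s)=e^{t_1s}\det[e^{-t_i\mu_j}]\Big|_{\mu_1=s}=a_1+\sum_{i=2}^Na_ie^{(t_1-t_i)s}.$$

This nonzero function vanishes at $\mu_2,\dots,\mu_N$. Its derivative is a nontrivial combination of $N-1$ distinct real exponentials, so it has at most $N-2$ real zeros. Rolle's theorem places $N-2$ zeros to the right of $\mu_2$. Hence $f$ is monotone on $(-\infty,\mu_2]$, and $|f|$ decreases there because $f(\mu_2)=0$.

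The conditional density of $\Delta=\mu_1-\lambda_1$ on $(0,\infty)$ is therefore $e^{-t_1\Delta}$ times a nonincreasing function. A nonincreasing likelihood ratio implies stochastic domination by the exponential law of rate $t_1$. ∎

### C. Proof of Lemma III

Put $a=k-N\ge1$. The eigenvalues of $\mathbf W$ have density

$$p(\lambda)\propto V(\lambda)^2\prod_i\lambda_i^ae^{-\lambda_i},\qquad0<\lambda_1<\dots<\lambda_N.$$

Let $s_r=\sum_{j\ge2}(\lambda_j-\lambda_1)^{-r}$ for $r=1,2$. Integrating $\partial_1p$ gives

$$aE[1/\lambda_1]-1=2E[s_1].\tag{9}$$

Next consider the vector field

$$F_1=-s_1,\qquad F_j=\frac1{\lambda_1}+\frac1{\lambda_j-\lambda_1}\quad(j\ge2).$$

Each $pF_j$ is a polynomial times $e^{-\sum_i\lambda_i}$, and the normal component of $pF$ vanishes on the boundary. Hence $\int\operatorname{div}(pF)=0$.

We have

$$\partial_j\log p=\frac a{\lambda_j}-1+2\sum_{i\ne j}\frac1{\lambda_j-\lambda_i},\qquad 2\sum_{2\le i<j}\frac{F_j-F_i}{\lambda_j-\lambda_i}=s_2-s_1^2.$$

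Consequently,

$$\frac{\partial_1(pF_1)}p=-s_2-\frac{as_1}{\lambda_1}+s_1+2s_1^2,$$

$$\sum_{j\ge2}\frac{\partial_j(pF_j)}p=\frac{(a+2)s_1-(N-1)}{\lambda_1}-s_1-s_1^2+2s_2.$$

Adding and integrating,

$$E\big[s_1^2+s_2+2s_1/\lambda_1\big]=(N-1)E[1/\lambda_1].$$

Write $E[1/\lambda_1]=z^{-2}$ with $z>0$. All terms on the left are nonnegative, so $E[s_1]\le\sqrt{N-1}/z$. Then (9) gives $a\le z^2+2z\sqrt{N-1}$, that is,

$$(z+\sqrt{N-1})^2\ge k-1.$$

∎

### D. Proof of Theorem I

Put $\mathbf Z=\hat{\mathbf R}^{-1}=\mathbf R^{-1/2}\mathbf W\mathbf R^{-1/2}$. The selected code is a unit bottom eigenvector $\mathbf v$ of $\mathbf Z$. With

$$t=\lambda_{\max}(\mathbf R),\qquad d=\mathbf v^\dagger\mathbf R^{-1}\mathbf v,$$

equation (1) reads $\rho=\beta/(td)$.

Take $\mathbf y$ as in Lemma II. Let $\lambda$ and $\mu$ be the smallest eigenvalues of $\mathbf Z$ and $\mathbf Z+\mathbf y\mathbf y^\dagger$, and let $\mathbf v_+$ be a unit eigenvector for $\mu$. The two eigenvector equations give

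$$(\mathbf v_+^\dagger\mathbf y)(\mathbf y^\dagger\mathbf v)=(\mu-\lambda)\,\mathbf v_+^\dagger\mathbf v.$$

Since $|\mathbf v_+^\dagger\mathbf v|\le1$,

$$\log|\mathbf y^\dagger\mathbf v|^2+\log|\mathbf y^\dagger\mathbf v_+|^2\le2\log(\mu-\lambda).\tag{10}$$

The three terms are dependent, but only their separate expectations are needed.

- Given $\mathbf Z$, the variable $|\mathbf y^\dagger\mathbf v|^2$ is exponential with mean $d$. The first term has mean $E[\log d]+\psi(1)$.
- Write $\mathbf Z+\mathbf y\mathbf y^\dagger=\mathbf Y\mathbf Y^\dagger$, where $\mathbf Y$ has $k+1$ independent Gaussian columns, the last being $\mathbf y$. By right unitary invariance, $\mathbf Y^\dagger\mathbf v_+/\sqrt\mu$ is uniform on the unit sphere of $\mathbb C^{k+1}$. Thus $|\mathbf y^\dagger\mathbf v_+|^2/\mu\sim\mathrm{Beta}(1,k)$, and the second term has mean $E[\log\mu]+\psi(1)-\psi(k+1)$.
- By Lemma II, the right side has mean at most $2\psi(1)-2\log t$.

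The terms $\psi(1)$ cancel, leaving

$$E[\log d]+E[\log\mu]\le\psi(k+1)-2\log t.$$

Moreover, $\mu\ge\lambda=\mathbf v^\dagger\mathbf Z\mathbf v\ge\lambda_{\min}(\mathbf W)\,d$. Hence

$$E\Big[\log\frac1{td}\Big]\ge\frac12\Big(E[\log\lambda_{\min}(\mathbf W)]-\psi(k+1)\Big)\ge\log\frac{\sqrt{k-1}-\sqrt{N-1}}{\sqrt{k+1}}.$$

The last step uses Jensen's inequality, Lemma III, and $\psi(k+1)\le\log(k+1)$. Finally,

$$\frac{\sqrt{k-1}-\sqrt{N-1}}{\sqrt k-\sqrt N}=\frac{\sqrt k+\sqrt N}{\sqrt{k-1}+\sqrt{N-1}}\ge\sqrt{\frac k{k-1}}\ge\sqrt{\frac{k+1}k}.$$

It follows that

$$E\Big[\log\frac1{td}\Big]\ge\log(1-x).\tag{11}$$

Together with (8) and Jensen's inequality, this proves (2). ∎

### E. Proof of Theorem II

Positive constants $c$ and $C$ depend only on $x_0$ and may change between occurrences.

*Step 1: A stable substitute for the eigenvector.* For $\mathbf T\succ\mathbf 0$, let

$$L(\mathbf T)=\max_{\mathbf u\ne\mathbf 0}\frac{\mathbf u^\dagger\mathbf T\mathbf u}{\mathbf u^\dagger\mathbf W\mathbf u}.$$

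Let $q(\mathbf T)$ be the least value of $\mathbf u^\dagger\mathbf T\mathbf u/\|\mathbf u\|^2$ among the maximizers. For a maximizer $\mathbf u$, the vector $\mathbf T^{1/2}\mathbf u$ is a bottom eigenvector of $\mathbf T^{-1/2}\mathbf W\mathbf T^{-1/2}$. Thus (11), with $\mathbf R=\mathbf T$, gives for each fixed $\mathbf T$

$$E[q(\mathbf T)]\ge(1-x)\|\mathbf T\|.\tag{12}$$

For $\|\mathbf T\|=1$, define

$$\zeta(\mathbf T)=\frac{\varepsilon L(\mathbf T)}{L(\mathbf T+\varepsilon\mathbf I)-L(\mathbf T)}.$$

Evaluating each of the two Rayleigh quotients at a maximizer of the other gives

$$\frac{L(\mathbf T+\varepsilon\mathbf I)}{L(\mathbf T)}\ge1+\frac{\varepsilon}{q(\mathbf T)},\qquad\frac{L(\mathbf T)}{L(\mathbf T+\varepsilon\mathbf I)}\ge1-\frac{\varepsilon}{q(\mathbf T+\varepsilon\mathbf I)}.$$

Therefore

$$q(\mathbf T+\varepsilon\mathbf I)-\varepsilon\le\zeta(\mathbf T)\le q(\mathbf T)\le1,$$

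and (12) yields

$$E[\zeta(\mathbf T)]\ge1-x-\varepsilon x.\tag{13}$$

*Step 2: Concentration.* Write $\mathbf W=\mathbf G\mathbf G^\dagger$, with $\mathbf G$ an $N\times k$ standard complex Gaussian matrix. Let $\mathcal G$ be the event that all its singular values lie in $[(1-x_0)\sqrt k/2,\ 4\sqrt k]$.

Lemma III and Jensen's inequality give $E[\sigma_{\min}(\mathbf G)]\ge\sqrt k-\sqrt N$. The standard bound for real Gaussian matrices gives $E\|\mathbf G\|\le2\sqrt{2k}$. Gaussian concentration then shows that $P(\mathcal G^c)\le Ce^{-ck}$.

On $\mathcal G$, and for $\|\mathbf T\|\ge1$, the function $\log L(\mathbf T)$ has two Lipschitz properties.

- It is $C/\sqrt k$-Lipschitz in $\mathbf G$, because every $\log\|\mathbf G^\dagger\mathbf u\|$ is.
- It is $C$-Lipschitz in $\mathbf T$, because $|L(\mathbf T)-L(\mathbf T')|\le\|\mathbf T-\mathbf T'\|/\lambda_{\min}(\mathbf W)$ and $L(\mathbf T)\ge1/\lambda_{\max}(\mathbf W)$.

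Now $\zeta=\varepsilon/(e^h-1)$, where

$$h=\log L(\mathbf T+\varepsilon\mathbf I)-\log L(\mathbf T)\ge\log(1+\varepsilon).$$

In this range $|d\zeta/dh|\le2/\varepsilon$. On $\mathcal G$, the function $\zeta$ is thus $C/(\varepsilon\sqrt k)$-Lipschitz in $\mathbf G$ and $C/\varepsilon$-Lipschitz in $\mathbf T$.

For fixed $\mathbf T$, extend $\zeta$ from $\mathcal G$ to a $[0,1]$-valued function of $\mathbf G$ with the same Lipschitz constant. This changes its mean by at most $Ce^{-ck}$. By (13) and Gaussian concentration, for every $s\ge1$,

$$P\left(\mathcal G\cap\left\{\zeta(\mathbf T)<1-x-\varepsilon x-\frac C\varepsilon\sqrt{\frac sk}\right\}\right)\le e^{-s}.\tag{14}$$

*Step 3: Uniformity over the multipliers.* Consider the deterministic family

$$\mathcal T=\{\mathbf T=\mathbf R^{1/2}\mathbf B(y)^{-1}\mathbf R^{1/2}:\ y\in\mathbb R^m,\ \mathbf B(y)\succ\mathbf 0,\ \|\mathbf T\|=1\}.$$

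Each of the $N^2$ real coordinates of $\mathbf T$ lies in $[-1,1]$ and has the form $P(y)/\det\mathbf B(y)$, with $\deg P<N$. Form all the polynomials $P(y)-z\det\mathbf B(y)$, where $z$ ranges over a grid of $[-1,1]$ with spacing $1/(2Nk)$. There are $p=N^2(4Nk+1)$ of them, each of degree at most $N$.

Warren's bound, in the form that allows zero signs [20], states that $p\ge m$ polynomials of degree at most $N$ in $m$ real variables have at most $(8eNp/m)^m$ sign patterns. Two members of $\mathcal T$ with the same pattern differ by at most $1/(Nk)$ in each entry, and so by at most $1/k$ in norm. Hence $\mathcal T$ contains a $1/k$-net of size at most $k^{Cm}$, however ill-conditioned $\mathbf R$ and the $\mathbf A_i$ are.

Apply (14) on this net, with $s$ a sufficiently large multiple of $m\log k$. Since $\sqrt{m\log k/k}=\varepsilon^2x$, the union bound and the Lipschitz property in $\mathbf T$ give, with probability at least $1-C/k$,

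$$q(\mathbf T)\ge1-(1+C\varepsilon)x\quad\text{for all }\mathbf T\in\mathcal T.\tag{15}$$

*Step 4: Duality.* Let $\mathbf B=\mathbf B(\hat y)$ for an optimal dual solution $\hat y$, and put $\mathbf T=\mathbf R^{1/2}\mathbf B^{-1}\mathbf R^{1/2}$. Since $\mathbf B\succeq\hat{\mathbf R}$, we have $\mathbf T\preceq\mathbf W$. Rescaling $\hat y$ shows that $\mathbf T/\|\mathbf T\|\in\mathcal T$.

Complementary slackness gives $\mathbf B\hat{\mathbf c}=\hat{\mathbf R}\hat{\mathbf c}$. For $\mathbf u=\mathbf R^{-1/2}\hat{\mathbf R}\hat{\mathbf c}$, it follows that

$$\mathbf u^\dagger\mathbf T\mathbf u=\mathbf u^\dagger\mathbf W\mathbf u=\hat{\mathbf c}^\dagger\hat{\mathbf R}\hat{\mathbf c}=\theta\hat v.$$

Thus $\mathbf u$ attains $L(\mathbf T)=1$, and (1) gives

$$\mathrm{SINR}(\hat{\mathbf c},\hat{\mathbf w})=\beta\theta\hat v\,\frac{\mathbf u^\dagger\mathbf T\mathbf u}{\|\mathbf u\|^2}\ge\beta\theta\hat v\,q(\mathbf T).$$

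On the other hand, every feasible code satisfies

$$\mathbf c^\dagger\mathbf R\mathbf c\le\|\mathbf T\|\,\mathbf c^\dagger\mathbf B\mathbf c\le\|\mathbf T\|\,\hat v.$$

Dividing and using (15) proves (3). Inequality (4) follows from (8), the independence of $\beta$ and $\mathbf W$, and $1/k\le\varepsilon x$. ∎

### F. Proof of Theorem III

It suffices to bound the mean efficiency of every rule under suitable priors on $\boldsymbol\Sigma$.

*Step 1: The factor $(k+1)/(K+1)$.* If $n=N$, this step is just the bound $\mathrm{SINR}\le\hat{\mathbf c}^\dagger\mathbf R\hat{\mathbf c}$. Otherwise, choose known coordinates in which $\mathbf H=[\mathbf I;\mathbf 0]$. Generate the two blocks of the data matrix by

$$\mathbf X_1=\boldsymbol\Gamma\mathbf X_2+\mathbf R^{-1/2}\boldsymbol\Xi,$$

where $\mathbf X_2$ and $\boldsymbol\Xi$ are standard complex Gaussian. Give $\mathbf R$ any prior, and let $\boldsymbol\Gamma$ have independent $\mathcal{CN}(0,\tau)$ entries. All four matrices are independent. The resulting covariance satisfies $\mathbf H^\dagger\boldsymbol\Sigma^{-1}\mathbf H=\mathbf R$.

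The data are equivalent to $(\mathbf X_2,\mathbf Y,\hat{\boldsymbol\Gamma})$, where $\mathbf Y$ is $\mathbf X_1$ multiplied by an orthonormal basis of $\ker\mathbf X_2$, and

$$\hat{\boldsymbol\Gamma}=\mathbf X_1\mathbf X_2^\dagger\mathbf S_{22}^{-1}=\boldsymbol\Gamma+\mathbf D,\qquad\mathbf D=\mathbf R^{-1/2}\boldsymbol\Xi\mathbf X_2^\dagger\mathbf S_{22}^{-1}.$$

Given $(\mathbf R,\mathbf X_2)$, the $k$ columns of $\mathbf Y$ are independent $\mathcal{CN}(\mathbf 0,\mathbf R^{-1})$ vectors, independent of $\mathbf D$.

As $\tau\to\infty$, the total variation distance between the laws of

$$(\mathbf R,\mathbf X_2,\mathbf Y,\mathbf D,\boldsymbol\Gamma+\mathbf D)\quad\text{and}\quad(\mathbf R,\mathbf X_2,\mathbf Y,\mathbf D,\boldsymbol\Gamma)$$

tends to zero, by dominated convergence. The efficiency is a $[0,1]$-valued function of the first tuple. Up to an error that vanishes uniformly over rules, we may therefore treat $\hat{\boldsymbol\Gamma}$ as independent of $(\mathbf R,\mathbf X_2,\mathbf Y,\mathbf D)$.

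For $\hat{\mathbf w}=[\mathbf w_1;\mathbf w_2]$, put $d=\mathbf w_1^\dagger\mathbf R^{-1}\mathbf w_1$. Then

$$\mathrm{SINR}=\frac{|\mathbf w_1^\dagger\hat{\mathbf c}|^2}{d+\|\mathbf w_2+\hat{\boldsymbol\Gamma}^\dagger\mathbf w_1-\mathbf D^\dagger\mathbf w_1\|^2}.$$

Given $\mathbf R$ and the data, $\mathbf D^\dagger\mathbf w_1\sim\mathcal{CN}(\mathbf 0,d\,\mathbf S_{22}^{-1})$. By Anderson's inequality [21], translating a centered Gaussian vector increases its norm stochastically. Also, $|\mathbf w_1^\dagger\hat{\mathbf c}|^2\le d\,\hat{\mathbf c}^\dagger\mathbf R\hat{\mathbf c}$. The conditional mean SINR is therefore at most

$$\hat{\mathbf c}^\dagger\mathbf R\hat{\mathbf c}\ \ E\big[(1+\mathbf g^\dagger\mathbf S_{22}^{-1}\mathbf g)^{-1}\,\big|\,\mathbf X_2\big].$$

The pair $(\mathbf X_2,\hat{\boldsymbol\Gamma})$ is now independent of $(\mathbf R,\mathbf Y)$. Conditioning on it and using (8), we obtain

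$$\rho^\star(\delta)\le\frac{k+1}{K+1}\ \sup_{\hat{\mathbf c}(\mathbf Y)\in\mathcal C_\delta}E\left[\frac{\hat{\mathbf c}^\dagger\mathbf R\hat{\mathbf c}}{\max_{\mathcal C_\delta}\mathbf c^\dagger\mathbf R\mathbf c}\right].\tag{16}$$

*Step 2: A hidden quiet direction.* Let $\mathbf e$ be uniform on the unit sphere of $\mathbf c_0^\perp$. With respect to $\operatorname{span}(\mathbf c_0)\oplus\mathbf c_0^\perp$, take

$$\mathbf R=\omega\oplus(\mathbf I-\alpha\mathbf e\mathbf e^\dagger)^{-1},\qquad\alpha=\sqrt{\frac{N-2-N^{3/4}}k},\qquad\omega>0.$$

The denominator in (16) is at least $(1-\delta)/(1-\alpha)$. Let $\hat{\mathbf z}\in\mathbf c_0^\perp$ be a unit vector parallel to the projection of $\hat{\mathbf c}$ onto $\mathbf c_0^\perp$. That projection has squared norm at most $1-\delta$, so the ratio in (16) is at most

$$1-\alpha+\alpha|\mathbf e^\dagger\hat{\mathbf z}|^2+\frac{\omega}{1-\delta}.\tag{17}$$

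*Step 3: The direction cannot be found.* Let $E_0$ denote expectation over $\mathbf Y$ when $\alpha$ is replaced by zero, and let $\ell_{\mathbf e}$ be the likelihood ratio with respect to that law. Let $\mathbf e'$ be an independent copy of $\mathbf e$, and put

$$s=|\mathbf e^\dagger\mathbf e'|^2\sim\mathrm{Beta}(1,N-2).$$

A Gaussian integral, followed by Bernoulli's inequality, gives

$$E_0[\ell_{\mathbf e}\ell_{\mathbf e'}]=(1-\alpha^2s)^{-k}\le(1-s)^{-k\alpha^2}.$$

Set $\mathbf P=E_{\mathbf e}[\ell_{\mathbf e}\,\mathbf e\mathbf e^\dagger]$. For every unit estimator $\hat{\mathbf z}$,

$$\big(E|\mathbf e^\dagger\hat{\mathbf z}|^2\big)^2=\big(E_0[\hat{\mathbf z}^\dagger\mathbf P\hat{\mathbf z}]\big)^2\le E_0[\mathrm{tr}\,\mathbf P^2]\le E\big[s(1-s)^{-k\alpha^2}\big]=\frac{N-2}{N^{3/4}(N^{3/4}+1)}.$$

Hence $E|\mathbf e^\dagger\hat{\mathbf z}|^2\le N^{-1/4}$. Let $\omega\to0$ in (17), and observe that

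$$\alpha(1-N^{-1/4})\ge x\,(1-2/N-N^{-1/4})(1-N^{-1/4})\ge x\,(1-3N^{-1/4}).$$

Substitution in (16) proves (5). ∎

### G. Proof of Theorem IV and of (7)

We use the convergence in probability of $\beta$ to $b$, and of each of the three smallest eigenvalues of $\mathbf W/k$ to $(1-\bar x)^2$ [22]. For a fixed $\mathbf c\ne\mathbf 0$, we also have

$$\mathbf c^\dagger\hat{\mathbf R}\mathbf c=\frac{\mathbf c^\dagger\mathbf R\mathbf c}{\chi},\qquad\chi\sim\mathrm{Gamma}(K-n+1),\qquad\frac\chi k\to1-\bar x^2.\tag{18}$$

*Part 1).* Since $\hat{\mathbf R}\mathbf R^{-1}\hat{\mathbf R}\preceq\hat{\mathbf R}/\lambda_{\min}(\mathbf W)$, equation (1) gives

$$\mathrm{SINR}\ge\beta\,\lambda_{\min}(\mathbf W)\,\hat{\mathbf c}^\dagger\hat{\mathbf R}\hat{\mathbf c}.$$

Compare $\hat{\mathbf c}$ with a fixed known-covariance optimizer and apply (18). This yields

$$\rho\ge\beta\,\lambda_{\min}(\mathbf W)/\chi\to bg.$$

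*Proof of (7).* Apply Lemma I to a matrix whose $N'$ columns form a basis of the joint range of $\mathbf H$, $\mathbf H_t$, and $\mathbf H_s$. The sample objective and both sample constraints are functions of the resulting $\mathbf W\sim\mathcal W_{N'}(k',\mathbf I)$.

The gamma variables in (18) have relative fluctuations of order $k'^{-1/2}$. The known-covariance optimizer is therefore feasible for the sample problem with probability tending to one, and the argument of Part 1) applies. The second assertion follows from

$$\mathbf R_l\succeq\lambda_{\min}(\mathbf W)\,\mathbf H_l^\dagger\mathbf S^{-1}\mathbf H_l,\qquad\frac{\lambda_{\min}(\mathbf W)}{K-n}\to g.$$

*Part 2).* Fix $0<a<\min\{1,\eta/4\}$. Write $\mathbf c=(c_1,c_2,\mathbf z)$ with $\mathbf z\in\mathbb C^{N-2}$, and let $\mathbf c_0=(1,1,\mathbf 0)/\sqrt2$. Impose

$$\|\mathbf c\|=1,\qquad|\mathbf c_0^\dagger\mathbf c|^2\ge\tfrac12,\qquad\Im(c_1^*c_2)\ge0,\qquad a|c_2|^2-\Re(c_1^*c_2)-\Im(c_1^*c_2)\ge0.$$

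Adding a multiple of $\|\mathbf c\|^2$ turns the last two constraints into lower bounds on positive definite forms. The choice $c_1=(a/4)(1-\sqrt{-1})c_2$ and $\mathbf z=\mathbf 0$ is strictly feasible.

The similarity constraint is equivalent to $2\Re(c_1^*c_2)\ge\|\mathbf z\|^2$. The feasible set therefore has two branches.

- If $c_2=0$, then $\mathbf z=\mathbf 0$, and $\mathbf c=(1,0,\mathbf 0)$ up to phase.
- If $c_2\ne0$, then $|c_1c_2|\le\Re(c_1^*c_2)+\Im(c_1^*c_2)\le a|c_2|^2$. Hence $|c_1|\le a|c_2|$ and $\|\mathbf z\|^2\le\kappa:=2a/(1+a)^2$. Every $\mathbf z$ with $\|\mathbf z\|^2=\kappa$ is attained by taking $c_1=ac_2$.

Choose $\boldsymbol\Sigma$ so that

$$\mathbf R=\operatorname{diag}\Big(1,\ a,\ \frac{g+a}\kappa\,\mathbf I\Big).$$

On the first branch, (18) gives $k\,\mathbf c^\dagger\hat{\mathbf R}\mathbf c\to1/(1-\bar x^2)$.

On the second branch, take $\mathbf z$ along the top eigenvector of the corresponding block of $\hat{\mathbf R}$, with its phase chosen to make the cross term nonnegative. By eigenvalue interlacing, the maximum of $k\,\mathbf c^\dagger\hat{\mathbf R}\mathbf c$ on this branch is asymptotically at least

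$$\frac{g+a}{(1-\bar x)^2}>\frac1{1-\bar x^2}.$$

The design thus selects the second branch with probability tending to one. There, $\mathbf c^\dagger\mathbf R\mathbf c\le g+3a$, whereas the first branch has true value one. By (1) and the Cauchy–Schwarz inequality, $\rho\le\beta(g+3a)$, which proves Part 2).

*Part 3).* Impose $\|\mathbf c\|=1$ and $c_1^*c_i=0$ for $2\le i\le N$. These are $2N-1$ real quadratic constraints. Every feasible matrix of the relaxation is block diagonal, with blocks of sizes $1$ and $N-1$, so a rank-one optimum always exists.

Take $\mathbf R=\operatorname{diag}(1,(g+a)\mathbf I)$. The same comparison shows that the design selects $c_1=0$ with probability tending to one, and then $\rho\le\beta(g+a)$. ∎
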